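# Optimal Resilience against Clean-Label Attacks under Label Noise for Every VC Class

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sequential classification with noisy labels when an adaptive adversary may inject any number of samples into an i.i.d. stream with known marginal. Abstention is charged only on the i.i.d. samples. Heinzler [Hei25] analyzed thresholds in this model, and we determine the optimal trade-off for general VC classes. For VC dimension $d\ge2$, horizon $T$, Massart margin $h\le 1/2$ and an abstention budget $\alpha T$ with $\alpha\le 1/2$, the minimax misclassification error is, up to universal constants,

$$\min\Big\{T,\ \sqrt{dT\log(1/\alpha)},\ \frac dh\log\frac{1+Th^2/d}{\alpha}\Big\}.$$

A single learner attains this rate without knowing $h$, and it attains the middle term for arbitrary labels. For thresholds at a fixed noise level, we also keep the expected misclassification error at most $1$ while lowering the abstention error of [Hei25] from $O(\log^2T)$ to the optimal $O(\log T\log\log T)$. This second upper bound extends to all classes with finite star number.

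# 1 Introduction

## 1.1 Introduction

What can a learner rely on when any sample may have been planted and any label may be wrong? Each difficulty alone has a known remedy. If labels are correct, every mistake rules out hypotheses for good. If samples are i.i.d., uniform convergence averages the noise away. Together they defeat both remedies, since an adversary who watches the noise can place new samples so that a wrong hypothesis fits the labels better than the target.

Goel, Hanneke, Moran and Shetty [GHMS23] introduced a model in which the learner defends itself by abstaining, at no cost on injected samples. Heinzler [Hei25] added label noise. Her main theorem concerns thresholds on $[0,1]$, a known marginal, and labels flipped with probability $\eta<1/2$. With $h=1-2\eta$, it gives expected misclassification error at most $1$ and expected abstention error of order

$$\frac{\log T}{h^2}\,\log\Big(2+\frac{Th^2}{\log T}\Big).\tag{1}$$

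General VC classes and more general noise are left there as open problems. We improve this theorem in two ways.

* **Every VC class, with matching lower bounds (Theorem 3.1).** We prove the rate stated in the abstract. For $T\ge d$, the optimal sum of the two errors is therefore of order $\min\{\frac dh\log\frac{eT}{d},\sqrt{dT\log\frac{eT}d}\}$. Already in VC dimension $2$, the misclassification error must grow like $\log T$ even if the learner may abstain half of the time. Without noise it stays bounded under such a budget.
* **Misclassification error at most $1$ (Theorem 4.1).** For every class with bounded disagreement coefficient and fixed noise level, $O(\log T\log\log T)$ abstentions suffice. For thresholds this is optimal.

The main new tool is an online filter which never looks at a label. It rejects an i.i.d. sample with probability at most $\alpha$. On the accepted samples, any two hypotheses that are close under the marginal rarely disagree, whatever the adversary does. This takes the place of uniform convergence.

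## 1.2 Overview

Section 2 fixes the setting and discusses earlier work. Section 3 treats general VC dimension, first the upper and then the lower bound. Section 4 returns to disagreement-based learning, and Section 5 lists what remains open.

# 2 Literature for the Agnostic Setting

## 2.1 Setting

Let $\mathcal F$ be a nonempty class of functions $\mathcal X\to\{0,1\}$ with $\operatorname{VCdim}(\mathcal F)\le d$, where $d\geq 1$, and let $\mathcal D$ be a distribution on $\mathcal X$. The learner knows $\mathcal F$, $\mathcal D$ and $T$. The adversary knows in addition the learning algorithm, the target if there is one, and the entire past.

**Protocol.** For $t=1,\dots,T$:

1. The adversary decides whether to inject. If so, it chooses any $x_t\in\mathcal X$. Otherwise the round is *clean*, and $x_t\sim\mathcal D$ is drawn afresh.
2. The learner sees $x_t$, but not its origin, and outputs $\hat y_t\in\{0,1,\perp\}$.
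3. A label $y_t\in\{0,1\}$ is revealed.

Let $\mathcal I_t$ denote everything that has happened up to the end of step 1 of round $t$. Given $\mathcal I_t$, the label $y_t$ is independent of $\hat y_t$.

### Noise models

* **Agnostic:** there is no further assumption on the labels.
* **Massart noise with margin $h\in[0,1]$:** there is a fixed $f^*\in\mathcal F$ with $P(y_t\ne f^*(x_t)\mid\mathcal I_t)\le(1-h)/2$ for all $t$.
* **Random Classification Noise (RCN) with margin $h$:** the same holds with equality.

### Objective

For $f\in\mathcal F$, set

$$\operatorname{Mis}_T(f)=\sum_{t:\,\hat y_t\ne\perp}\big(\mathbf 1\{\hat y_t\ne y_t\}-\mathbf 1\{f(x_t)\ne y_t\}\big),\qquad \operatorname{Abs}_T=\#\{t\text{ clean}:\hat y_t=\perp\}.$$

The misclassification error is $\operatorname{Mis}_T=\operatorname{Mis}_T(f^*)$, and $\operatorname{Abs}_T$ is the abstention error.

In [Hei25], the errors of $f^*$ on rounds with an abstention are subtracted as well. Our quantity is at least as large, so all our upper bounds also hold under that definition. Our lower bounds refer to the definition above, which gives no credit for abstaining. It corresponds to the stricter benchmark of [Mon26].

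We call a prediction *wrong* if it equals $1-f^*(x_t)$. Under RCN,

$$\mathbb E\operatorname{Mis}_T=h\cdot\mathbb E\,\#\{\text{wrong predictions}\}.\tag{2}$$

### Notation

Logarithms are natural. The letters $c,C$ denote positive universal constants which may change from line to line. The distance between $f$ and $g$ is $\mathcal D(f\ne g)$, and $\mathcal B(f,r)$ is the closed ball in $\mathcal F$. An $\varepsilon$-net of a class is a subset within distance $\varepsilon$ of every member. The disagreement region $\operatorname{DIS}(\mathcal V)$ is the set of points where two members of $\mathcal V$ differ. We identify sets with their indicators. All sets and functions below are assumed measurable, which is automatic for countable classes of measurable functions.

## 2.2 Related Work

### On clean-label injections

For noiseless labels and known $\mathcal D$, [GHMS23] obtained total error $O(d^2\log T)$. Blanchard, Edelman, Goel, Narayanan and Yu [BEGNY26] improved this to $O(d\log(1/\alpha))$ mistakes with $\alpha T$ abstentions. Both learners discard a hypothesis after one conflicting label. For unknown $\mathcal D$, polynomial error is unavoidable even without noise [EG26, YB26].

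### On noisy labels

Apart from [Hei25], the closest work is by Montasser [Mon26]. He allows arbitrary labels and an unknown marginal, and obtains rates of order $T^{2/3}$, up to logarithms, for classes with suitable brackets. He also discusses a known marginal as a warm-up. His approach depends on bracketing numbers, which cannot be bounded in terms of the VC dimension.

One could instead pass a noiseless learner through the expert construction of [BPS09]. That uses $T^{O(d\log(1/\alpha))}$ experts and so loses a factor $\log T$ in the entropy. To our knowledge, neither logarithmic rates for general VC classes under noise nor matching lower bounds were known.

### On the methods

Measuring a class on fresh draws from $\mathcal D$ is the idea behind the shattering potentials of [GHMS23, BEGNY26], and our Lemma 3.4 is a relative of their one-point estimates. We apply such a measure to *weighted families of disagreement sets* rather than to version spaces.

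Rejecting samples so that close hypotheses remain close appears, for a test set known in advance, in [GKKM20]. The property enforced by our filter is the one that makes nets useful against smoothed adversaries [HRS24].

The forecaster behind the filter is assembled from known parts: online chaining [CL99, GG15], the Prod update [CMS07], the surrogate losses and tilted average of MetaGrad [EK16], and a clipping device in the style of [CO18].

Section 4 uses tournaments as in [DL01], played between brackets, which [Mon26] brought to this model. The lower bounds use the second-moment method for mixtures and repeated queries along a mistake tree, the latter as in [BPS09].

# 3 Extension to General VC Dimension

For $h\in[0,1]$ and $\alpha\in(0,1/2]$, define

$$L=\log\frac1\alpha,\qquad \Psi(\lambda)=d\log\frac{1+T\lambda^2/d}{\alpha},\qquad \Phi=\min\Big\{T,\ \sqrt{dTL},\ \frac{\Psi(h)}h\Big\}.$$

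The last entry is $+\infty$ if $h=0$.

**Theorem 3.1.** *Let $T\ge1$ and $\alpha\in(0,1/2]$.*

*(i) For every $\mathcal F$ with $\operatorname{VCdim}(\mathcal F)\le d$, every $\mathcal D$ and every adaptive adversary, Algorithm 2 satisfies, for arbitrary labels,*

$$\mathbb E\operatorname{Abs}_T\le\alpha T,\qquad \mathbb E\sup_{f\in\mathcal F}\operatorname{Mis}_T(f)\le C\sqrt{dTL}.$$

*Under Massart noise with any margin $h\in[0,1]$, it satisfies $\mathbb E\operatorname{Mis}_T\le C\Phi$. The algorithm uses neither $h$ nor the labels of rounds on which it abstains.*

*(ii) Let $d\ge2$ and $h\in[0,1/2]$. There are a class of VC dimension at most $d$ and a distribution, on a finite domain, with the following property. For every learner there are a target, an oblivious adversary and RCN with margin at least $h$ for which*

$$\mathbb E\operatorname{Abs}_T>\alpha T\qquad\text{or}\qquad\mathbb E\operatorname{Mis}_T\ge c\Phi.$$

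**Corollary 3.2.** *Let $T\ge d$ and $\Gamma=\min\{\sqrt{dT\log(eT/d)},\ \frac dh\log(eT/d)\}$. Under Massart noise with margin $h$, one can achieve $\mathbb E(\operatorname{Mis}_T+\operatorname{Abs}_T)\le C\Gamma$ for every class of VC dimension at most $d$. For $d\ge2$ and $h\le1/2$, this is minimax optimal up to a constant.*

We use the following standard results without proof.

**Lemma 3.3.** *Let $W\subseteq\{0,1\}^n$ have VC dimension at most $v$, where $1\le v\le n$.*

*(a) [Sau72] $|W|\le(en/v)^v$.*

*(b) [HLW94] At most $v|W|$ unordered pairs of members of $W$ differ in exactly one coordinate.*

*(c) [Hau95] For every distribution and $\varepsilon\in(0,1]$, a class of VC dimension at most $d$ has an $\varepsilon$-net of size at most $e(d+1)(2e/\varepsilon)^d$.*

*(d) (See [Tsy09, Chapter 2].) For probability measures $P,Q$ and an event $E$,*

$$P(E)+Q(E^c)\ge\tfrac12e^{-\mathrm{KL}(P\|Q)},\qquad \mathrm{KL}(P\|Q)\ge P(E)\log\tfrac1{Q(E)}-\log2,\qquad \mathrm{TV}(P,Q)\le\sqrt{\chi^2(P\|Q)}.$$

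## 3.1 Filtering the Stream

If $T\le dL$, we let the learner accept every round and predict $0$. The upper bounds are then trivial. So assume $T>dL$, and define the scales

$$\varepsilon_j=\alpha8^{-j},\qquad r_j=T4^{-j},\qquad H_j=d(j+L).$$

Let $J\ge1$ be the first index with $r_J\le H_J$. Since $L\ge\log2$, we have $H_{j+1}\le2.5H_j$. Minimality of $J$ then gives

$$H_j\le10r_j\qquad(0\le j\le J).\tag{3}$$

We would like to give a weight to every small disagreement set, double it whenever the set is hit, and reject points that lie in too much weight. There may be infinitely many sets, so we need a substitute for the sum of the weights.

Let $\mathcal G$ be a nonempty family of sets, each of mass at most $\varepsilon\le1$, with VC dimension at most $v$, where $v\geq 1$. Put $n=\lceil v/\varepsilon\rceil+v-1$, so that $v\le n\le2v/\varepsilon$. For $S\in\mathcal X^n$, write $G|_S\in\{0,1\}^n$ for the pattern of $G$ on $S$, and $\mathcal G|_S$ for the set of all patterns. For bounded $w:\mathcal G\to[0,\infty)$, define

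$$Z(w)=\mathbb E_{S\sim\mathcal D^{\otimes n}}\sum_{\sigma\in\mathcal G|_S}\ \sup_{G:\,G|_S=\sigma}w(G),\qquad w^x(G)=w(G)\mathbf 1\{x\in G\}.$$

The definition and Lemma 3.3(a) give

$$\sup_Gw(G)\le Z(w),\qquad Z(w+w')\le Z(w)+Z(w'),\qquad Z(1)\le(2e/\varepsilon)^v.\tag{4}$$

**Lemma 3.4.** *For every such $w$, we have $\mathbb E_{x\sim\mathcal D}Z(w^x)\le2\varepsilon Z(w)$.*

*Proof.* Suppose first that $w$ is the indicator of a subfamily $\mathcal G'$. Let $z_n$ and $z_{n+1}$ be the expected numbers of patterns of $\mathcal G'$ on $n$ and on $n+1$ i.i.d. points. Thus $Z(w)=z_n$.

Fix $S$, and choose a representative $G_\sigma\in\mathcal G'$ for each $\sigma\in\mathcal G'|_S$. Suppose some member of $\mathcal G'$ with pattern $\sigma$ contains $x$. Then either $x\in G_\sigma$, which has probability at most $\varepsilon$, or $\sigma$ has both extensions to $(S,x)$. The number of patterns with both extensions is $\big|\mathcal G'|_{(S,x)}\big|-\big|\mathcal G'|_S\big|$. Hence

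$$\mathbb E_xZ(w^x)\le\varepsilon z_n+(z_{n+1}-z_n).$$

A pattern with both extensions corresponds to a pair in $\mathcal G'|_{(S,x)}$ differing only in the last coordinate. The $n+1$ coordinates are exchangeable, so Lemma 3.3(b) yields $z_{n+1}-z_n\le vz_{n+1}/(n+1)$. Rearranging,

$$z_{n+1}-z_n\le\frac{v}{n+1-v}\,z_n\le\varepsilon z_n.$$

This proves the claim for indicators.

For general $w$, writing each supremum as an integral over levels gives $Z(w)=\int_0^\infty Z(\mathbf 1\{w>u\})\,du$. Moreover $\mathbf 1\{w^x>u\}=(\mathbf 1\{w>u\})^x$. Integrating the indicator case over $u$ finishes the proof. ∎

We apply this to the families

$$\mathcal G_j=\big\{\{f\ne g\}:f,g\in\mathcal F,\ \mathcal D(f\ne g)\le\varepsilon_j\big\},\qquad0\le j\le J.$$

On $10d$ points, $\mathcal G_j$ has at most $(10e)^{2d}<2^{10d}$ patterns. We may therefore take $v=10d$ and $\varepsilon=\varepsilon_j$. Call the resulting functional $Z_j$.

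> **Algorithm 1: The filter.** In round $t$:
>
> 1. Let $w_t(G)=2^{\#\{s<t\,:\,s\text{ accepted},\ x_s\in G\}}$.
> 2. Let $R_t=\bigcup_{j=0}^J\{x:Z_j(w_t^x)>4^{1-j}Z_j(w_t)\}$.
> 3. Reject the round if $x_t\in R_t$, and accept it otherwise.

Let $\mathcal A$ be the set of accepted rounds.

**Lemma 3.5.** *For every sequence $x_1,\dots,x_T$, we have $\mathcal D(R_t)\le\alpha$ for all $t$. Moreover, for all $j\le J$ and $f,g\in\mathcal F$,*

$$\mathcal D(f\ne g)\le\varepsilon_j\quad\Longrightarrow\quad\#\{t\in\mathcal A:f(x_t)\ne g(x_t)\}\le Cr_j.\tag{5}$$

*Proof.* By Lemma 3.4 and Markov's inequality, the $j$-th set in the union has mass at most $2\varepsilon_j/4^{1-j}=\alpha2^{-j-1}$. These masses sum to at most $\alpha$.

On a rejected round the weights do not change. On an accepted round $w_{t+1}=w_t+w_t^{x_t}$, so (4) gives $Z_j(w_{t+1})\le(1+4^{1-j})Z_j(w_t)$. For every $G\in\mathcal G_j$, it follows from (4) that

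$$2^{\#\{t\in\mathcal A:\,x_t\in G\}}\le Z_j(w_{T+1})\le(2e/\varepsilon_j)^{10d}e^{4r_j}.$$

The count is thus at most $C(H_j+r_j)$, and (3) gives (5). ∎

## 3.2 Predicting on the Accepted Samples

As observed in [GHMS23], a net under $\mathcal D$ need not approximate the target on injected samples. By (5), it does so on accepted samples. We use nets at all scales together, since a single net would lose a logarithmic factor.

For $0\le j\le J$, fix an $\varepsilon_j$-net $N_j$ of $\mathcal F$ with $\log|N_j|\le CH_j$, using Lemma 3.3(c). Let $\pi_j$ map each hypothesis to a nearest member of $N_j$. For $j\ge1$ and $g\in N_j$, put $\Delta_{j,g}=g-\pi_{j-1}g$. Finally, set

$$\lambda_j=\tfrac1{16}\sqrt{H_j/r_j},\qquad B_j=\sqrt{H_jr_j}=16\lambda_jr_j=\frac{H_j}{16\lambda_j}.$$

From (3), $H_j\le H_{j+1}\le2.5H_j$ and $r_J\le H_J$, we obtain

$$\lambda_j\le\tfrac14,\qquad\lambda_J\ge\tfrac1{16},\qquad2\le\frac{\lambda_{j+1}}{\lambda_j}\le4,\qquad B_{j+1}\le0.8B_j,\qquad r_J\le B_J.\tag{6}$$

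An *expert* is a pair $e=(k,g)$ with $0\le k\le J$ and $g\in N_k$. It starts from $g$ and learns one correction at each finer scale.

> **Algorithm 2: Learning with noise for general VC dimension.**
>
> For each expert $e=(k,g)$, set $W_e=2^{-k-1}/|N_k|$. Set $m_{e,j}(g')=1$ for $k<j\le J$ and $g'\in N_j$.
>
> In round $t$, output $\perp$ if Algorithm 1 rejects. Otherwise:
>
> 1. For each $e=(k,g)$ and $k<j\le J$, let $\bar\Delta_{t,e,j}$ be the average of $\Delta_{j,g'}(x_t)$ over $g'\in N_j$ with weights $m_{e,j}$. Put $\tilde u_{t,e}=g(x_t)+\sum_{j=k+1}^J\bar\Delta_{t,e,j}$, and let $u_{t,e}$ be the nearest point of $[0,1]$.
> 2. Predict $1$ with probability
> $$p_t=\frac{\sum_{e=(k,g)}W_e\lambda_ku_{t,e}}{\sum_{e=(k,g)}W_e\lambda_k},$$
> and predict $0$ otherwise.
> 3. Receive $y_t$. Put $s_t=1-2y_t$ and $\ell_{t,k}(z)=s_t(z-p_t)+\lambda_k(z-p_t)^2$.
> 4. For each $e=(k,g)$, let $\gamma_{t,e}=\ell_{t,k}'(u_{t,e})$ if $\ell_{t,k}'(u_{t,e})(\tilde u_{t,e}-u_{t,e})\ge0$, and $\gamma_{t,e}=0$ otherwise. Update
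> $$W_e\leftarrow W_e\exp\big(-\lambda_k\ell_{t,k}(u_{t,e})\big),\qquad m_{e,j}(g')\leftarrow m_{e,j}(g')\big(1-\lambda_j\gamma_{t,e}\Delta_{j,g'}(x_t)\big).$$

Since $|\gamma_{t,e}|\le2$ and $\lambda_j\le1/4$, all weights stay positive. Define

$$\operatorname{Reg}(f)=\sum_{t\in\mathcal A}s_t\big(p_t-f(x_t)\big),\qquad V(f)=\sum_{t\in\mathcal A}|p_t-f(x_t)|.$$

**Lemma 3.6.** *For every sequence of samples and labels, every $f\in\mathcal F$ and every $\lambda\in(0,1]$,*

$$\operatorname{Reg}(f)\le\lambda V(f)+C\,\frac{\Psi(\lambda)}\lambda.$$

*Proof.* If $T\le dL$, then $\operatorname{Reg}(f)\le T\le\Psi(\lambda)$. So assume $T>dL$. All sums over $t$ run over $\mathcal A$. We use

$$\exp(-z-z^2)\le1-z\le \exp(-z)\qquad(|z|\le1/2).\tag{7}$$

Put $f_J=\pi_Jf$ and $f_{j-1}=\pi_{j-1}f_j$. Fix $k\le J$ and consider the expert $e=(k,f_k)$. We omit $e$ from its subscripts.

*Step 1: comparing the learner with the expert.* By (7), one update multiplies the weight of any expert $e'=(k',g')$ by at most $1-\lambda_{k'}s_t(u_{t,e'}-p_t)$. The choice of $p_t$ makes $\sum_{e'}W_{e'}\lambda_{k'}(u_{t,e'}-p_t)=0$. Hence the total weight never increases, and it starts at most $1$. In particular the final $W_e$ is at most $1$, which means

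$$-\sum_t\ell_{t,k}(u_t)\le\frac{\log(2^{k+1}|N_k|)}{\lambda_k}\le CB_k.\tag{8}$$

*Step 2: one correction.* Fix $k<j\le J$. The total of the weights $m_{e,j}$ starts at $|N_j|$ and is multiplied by $1-\lambda_j\gamma_t\bar\Delta_{t,j}$ in round $t$. At the end it is at least $m_{e,j}(f_j)$. Taking logarithms and using both sides of (7), we get

$$\sum_t\gamma_t\big(\bar\Delta_{t,j}-\Delta_{j,f_j}(x_t)\big)\le\frac{\log|N_j|}{\lambda_j}+4\lambda_j\sum_t\Delta_{j,f_j}(x_t)^2\le CB_j.\tag{9}$$

The last step applies (5) at scale $j-1$ to the pair $f_j,f_{j-1}$.

*Step 3: comparing the expert with $f$.* We claim that for all $z\in[0,1]$,

$$\ell_{t,k}(u_t)-\ell_{t,k}(z)\le\gamma_t(\tilde u_t-z).$$

By convexity, the left side is at most $\ell_{t,k}'(u_t)(u_t-z)$. If $\ell_{t,k}'(u_t)(\tilde u_t-u_t)\ge0$, the claim follows. Otherwise $\tilde u_t\notin[0,1]$, and $u_t-z$ is zero or has the sign of $\tilde u_t-u_t$. The left side is then at most $0$, while $\gamma_t=0$.

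Take $z=f(x_t)$ and use the decomposition

$$f=f_k+\sum_{j=k+1}^J\Delta_{j,f_j}+(f-f_J).$$

By (9), by (5) at scale $J$, and by (6),

$$\sum_t\big(\ell_{t,k}(u_t)-\ell_{t,k}(f(x_t))\big)\le C\sum_{j=k+1}^JB_j+Cr_J\le CB_k.$$

Add (8) and use $(p_t-f(x_t))^2\le|p_t-f(x_t)|$. This gives

$$\operatorname{Reg}(f)\le\lambda_kV(f)+C\,\frac{H_k}{\lambda_k}\qquad(0\le k\le J).\tag{10}$$

*Step 4: choosing the scale.* If $\lambda<\lambda_0$, take $k=0$. Since $\lambda_0V(f)\le\lambda_0T=H_0/(256\lambda_0)$, we obtain $\operatorname{Reg}(f)\le CdL/\lambda$.

Otherwise, take the largest $k\le J$ with $\lambda_k\le\lambda$. Then $\lambda_k\ge\lambda/16$ by (6). Also

$$4^k=\frac{256\,T\lambda_k^2}{H_k}\le \frac{CT\lambda^2}{d},$$

so $H_k=d(k+L)\le C\Psi(\lambda)$. Now (10) gives the claim. ∎

**Proof of Theorem 3.1(i).** We may assume $T>dL$.

*Misclassification error.* We have $s_t(p_t-f(x_t))=|p_t-y_t|-|f(x_t)-y_t|$. Therefore

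$$\operatorname{Mis}_T(f)=\operatorname{Reg}(f)+\sum_{t\in\mathcal A}\big(\mathbf 1\{\hat y_t\ne y_t\}-|p_t-y_t|\big).$$

The last sum has mean zero and does not depend on $f$.

For arbitrary labels, apply Lemma 3.6 with $\lambda=\sqrt{dL/T}$. Then $\Psi(\lambda)=d(L+\log(1+L))\le2dL$ and $V(f)\le T$. Thus $\sup_f\operatorname{Reg}(f)\le C\sqrt{dTL}$.

Now assume Massart noise with $h>0$. The term $s_t(p_t-f^*(x_t))$ equals $|p_t-f^*(x_t)|$ if $y_t=f^*(x_t)$, and its negative otherwise. Both $p_t$ and the event $\{t\in\mathcal A\}$ are determined by $\mathcal I_t$. Hence $\mathbb E\operatorname{Reg}(f^*)\ge h\,\mathbb EV(f^*)$. Lemma 3.6 with $\lambda=h/2$ gives

$$\mathbb E\operatorname{Reg}(f^*)\le\tfrac12\mathbb E\operatorname{Reg}(f^*)+C\Psi(h)/h.$$

Together with the agnostic bound and $\operatorname{Mis}_T\le T$, this proves $\mathbb E\operatorname{Mis}_T\le C\Phi$.

*Abstention error.* The set $R_t$ and the decision not to inject are fixed before the clean sample is drawn. By Lemma 3.5, each round contributes at most $\alpha$ in expectation. ∎

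**Remark 3.7.** A uniform margin is not needed. Suppose the conditional flip probability in round $t$ is $(1-h_t)/2$ with $h_t\ge0$. For $\tau\in(0,1]$ and $z\in[0,1]$ we have $\tau z\le h_tz+\tau\mathbf 1\{h_t<\tau\}$. The same proof with $\lambda=\tau/2$ then gives

$$\mathbb E\operatorname{Mis}_T\le\inf_{0<\tau\le1}\Big\{\tau\,\mathbb E\#\{t:h_t<\tau\}+C\,\frac{\Psi(\tau)}\tau\Big\}.$$

A Tsybakov condition bounds the clean part of this count. Injections enter only if they are placed where the margin is below $\tau$.

## 3.3 Matching Lower Bounds

We use three constructions. In each, $\mathcal D$ is uniform, the target is drawn uniformly from the class, and expectations include this draw. For RCN with margin $h\le1/2$, the two possible label distributions at a point satisfy

$$\mathrm{KL}=h\log\frac{1+h}{1-h}\le3h^2,\qquad\chi^2=\frac{4h^2}{1-h^2}\le6h^2.\tag{11}$$

The first construction needs no injections. The target is a line in a finite plane. Every point lies on so many competing lines that the points of the target do not stand out, even to a learner that may abstain.

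**Lemma 3.8.** *There is a constant $C_0\ge 2$ with the following property. Let $d\ge2$, $0<h\le1/2$ and $u=Th^2/d\ge C_0$. For a suitable class of VC dimension at most $d$, under RCN with margin $h$ and without injections,*

$$\mathbb E\operatorname{Abs}_T\le T/2\quad\Longrightarrow\quad\mathbb E\operatorname{Mis}_T\ge c\,\frac dh\log u.$$

*Proof.* Let $m=\lfloor d/2\rfloor$, and choose a prime $q$ between $100u/\log u$ and $200u/\log u$. Let $\chi$ denote the $\chi^2$-divergence in (11). For large $C_0$ we have $\log q\ge\frac12\log u$, and so

$$\chi T/m\le18u\le\tfrac12q\log q.\tag{12}$$

The domain consists of $m$ disjoint copies of $\mathbb F_q^2$. A hypothesis is the indicator of one non-vertical line in each copy. Lines shatter no three points, so the VC dimension is at most $2m\le d$. Every point is positive with probability $1/q$.

Fix a round $t$ and a point $x$. Let $P$ be the law of the first $t-1$ labeled samples, and let $P^x$ be their law given $f^*(x)=1$. We claim that $\mathrm{TV}(P,P^x)\le1/8$ if $C_0$ is large.

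Condition on the lines in the copies not containing $x$. Let $P_0$ be the law obtained when the target is zero on the copy containing $x$. Let $\Lambda_\ell$ be the likelihood ratio with respect to $P_0$ when that copy carries the line $\ell$. Independence of the samples and (12) give

$$\mathbb E_0[\Lambda_\ell\Lambda_{\ell'}]=\Big(1+\frac{\chi|\ell\cap\ell'|}{mq^2}\Big)^{t-1}\le\begin{cases}\sqrt q,&\ell=\ell',\\ q^{1/(2q)},&\ell\ne\ell'.\end{cases}$$

A uniform mixture over at least $q$ lines therefore has $\chi^2$-divergence from $P_0$ at most $q^{-1/2}+q^{1/(2q)}-1$. This tends to $0$ as $q\to\infty$. Under our conditioning, $P$ mixes over all $q^2$ lines and $P^x$ over the $q$ lines through $x$. Lemma 3.3(d), the triangle inequality and averaging over the other copies prove the claim.

Let $e_t$ and $b_t$ be the probabilities of a wrong prediction and of an abstention in round $t$. Given $f^*(x_t)=1$, the point $x_t$ is still uniform. Also $P(\hat y_t=1)\le1/q+e_t$. Hence

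$$qe_t\ge P(\hat y_t=0\mid f^*(x_t)=1)\ge P(\hat y_t=0)-\tfrac18\ge1-b_t-\tfrac1q-e_t-\tfrac18.$$

For $q\ge8$ this gives $(q+1)e_t\ge3/4-b_t$. Summing over $t$ and using (2),

$$\mathbb E\operatorname{Mis}_T\ge\frac{hT}{4(q+1)}\ge\frac{d\log u}{1600\,h}.\qquad∎$$

The second construction produces the dependence on $\alpha$.

**Lemma 3.9.** *Let $0<h\le1/2$, and let $k,n\ge1$ be integers with $nh^2\le d$ and $kn\le T$. For a suitable class of VC dimension at most $d$ and an oblivious adversary, under RCN with margin $h$, every learner satisfies*

$$\mathbb E\operatorname{Mis}_T\ge\frac h2\big(c_1kn-2^{k+1}\,\mathbb E\operatorname{Abs}_T\big),\qquad c_1=e^{-6}/4.$$

*Proof.* The domain consists of the pairs $(i,\omega)$, where $1\le i\le d$ and $\omega$ is a binary string of length less than $k$. It has $d(2^k-1)$ points. For $\sigma\in\{0,1\}^{d\times k}$, put $z_{ij}=(i,\sigma_{i1}\cdots\sigma_{i,j-1})$. Let $f_\sigma(z_{ij})=\sigma_{ij}$, and let $f_\sigma$ vanish elsewhere.

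Suppose two distinct points $(i,\omega)$ and $(i,\omega')$ are both positive under some hypothesis, with $\omega$ the shorter string. Then $\omega1$ is a prefix of $\omega'$. Every hypothesis that is positive at $(i,\omega')$ is thus positive at $(i,\omega)$. So no two points with the same $i$ are shattered, and the VC dimension is at most $d$.

Split the first $kn$ rounds into $k$ phases of length $n$. In each round of phase $j$, the adversary independently injects with probability $1/2$. When it does, it presents $z_{ij}$ for a uniform $i$. All later rounds are clean.

Fix a round $t$ in phase $j$ and an index $i$. Let $\sigma'$ be $\sigma$ with the bit $(i,j)$ flipped. Up to round $t$, the unlabeled samples have the same law under $\sigma$ and $\sigma'$. The two targets differ on at most $2k$ points. Of these only $z_{ij}$ can have been injected so far, and only in phase $j$. By (11), the KL divergence between the two laws of the labeled past is at most

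$$3h^2\Big(\frac n{2d}+\frac{kn}2\cdot\frac{2k}{d(2^k-1)}\Big)\le6,$$

where we used $k^2/(2^k-1)\le4/3$.

Let $e_t$ and $b_t$ be the probabilities of a wrong prediction and of an abstention when $x_t=z_{ij}$, averaged over $\sigma$ and $i$. The first inequality in Lemma 3.3(d), applied to the event $\{\hat y_t\ne\sigma_{ij}\}$ and averaged, gives $e_t+b_t\ge c_1$.

Given $\sigma$, and independently of the past, $z_{ij}$ is injected with probability $1/(2d)$ and drawn as a clean sample with probability $1/(2d(2^k-1))$. The learner's response has the same law in both cases. Therefore

$$\mathbb E\operatorname{Mis}_T\ge\frac h2\sum_{t\le kn}e_t,\qquad\mathbb E\operatorname{Abs}_T\ge2^{-k-1}\sum_{t\le kn}b_t.$$

Combining these with $e_t+b_t\ge c_1$ proves the lemma. ∎

The third construction covers short horizons.

**Lemma 3.10.** *Let $T\le4C_0d$. For the class of all functions on $d$ points, under RCN with margin $1/2$ and without injections, $\mathbb E\operatorname{Abs}_T\le T/2$ implies $\mathbb E\operatorname{Mis}_T\ge cT$.*

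*Proof.* By Markov's inequality, with probability at least $3/4$ the point $x_t$ has appeared at most $16C_0$ times before. In that case both values of $f^*(x_t)$ have posterior probability at least $(1+3^{16C_0})^{-1}$. In expectation, the learner predicts in at least $3T/4-T/2$ such rounds. Now use (2). ∎

**Proof of Theorem 3.1(ii).** We select a construction depending only on $d,T,h,\alpha$. We may assume that the learner has $\mathbb E\operatorname{Abs}_T\le\alpha T$ for every target in it. It then suffices to bound $\mathbb E\operatorname{Mis}_T$ from below on average over the target. Put $u=Th^2/d$, and let $C_2$ be a large constant, fixed in Case 2.

*Case 1: $L\le C_2\log(2+u)$.*

* If $T\le4C_0d$, Lemma 3.10 gives $cT\ge c\Phi$.
* If $T>4C_0d$ and $u\ge C_0$, Lemma 3.8 gives $c(d/h)\log u\ge c\Psi(h)/h$.
* If $T>4C_0d$ and $u<C_0$, then $L$ is bounded by a constant. Lemma 3.8 with the margin $\sqrt{C_0d/T}\in[h,1/2]$ gives $c\sqrt{dT}\ge c\sqrt{dTL}$.

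*Case 2: $L>C_2\log(2+u)$.* For large $C_2$ we have $L\geq 4$ and $\Psi(h)\le2dL$. Set

$$k=\min\{T,\lfloor L/4\rfloor\},\qquad h'=\min\big\{\tfrac12,\max\{h,\sqrt{dk/T}\}\big\},\qquad n=\big\lfloor\min\{T/k,\ d/h'^2\}\big\rfloor.$$

Then $k,n\ge1$ and $h'\ge h$, and Lemma 3.9 applies with margin $h'$. Moreover $kn\ge\frac12\min\{T,dk/h'^2\}$. There are three possibilities.

* If $\sqrt{dk/T}\ge1/2$, then $kn\ge T/2$ and $h'kn\ge T/4$.
* If $h\le\sqrt{dk/T}<1/2$, then $kn\ge T/2$ and $h'kn\ge\frac12\sqrt{dkT}$.
* If $\sqrt{dk/T}<h$, then $kn\ge T/(2u)$ and $h'kn\ge dk/(2h)$.

In the last two we have $k<T$, hence $k\ge L/8$. In all three, therefore, $h'kn\ge c\Phi$ and $T\le2(2+u)kn$. For $C_2$ large enough,

$$2^{k+1}\alpha T\le4(2+u)e^{-3L/4}kn\le4e^{-L/2}kn\le c_1kn/2.$$

Lemma 3.9 now gives $\mathbb E\operatorname{Mis}_T\ge c_1h'kn/4\ge c\Phi$. ∎

**Proof of Corollary 3.2.** For the upper bound, take $\alpha=d/(2T)$ in Theorem 3.1(i).

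For the lower bound, take $\alpha=\frac12(d/T)^{1/4}$ in Theorem 3.1(ii). Since $\log(ez)\le\min\{z,2\sqrt z\}$ for $z\ge1$, we have $\Gamma\le T$ and $\Gamma\le4\alpha T$. Also $L\ge\frac14\log(eT/d)$, so $\Phi\ge\Gamma/4$. Both expected errors are nonnegative under Massart noise. Either alternative in the theorem thus makes their sum at least $c\Gamma$. ∎

# 4 Disagreement-Based Learning

By Theorem 3.1(ii), the guarantee $\mathbb E\operatorname{Mis}_T\le1$ cannot extend to all VC classes with a useful abstention bound. It does extend to classes with bounded disagreement coefficient

$$\theta=\max\Big\{1,\ \sup_{f\in\mathcal F,\ r>0}\frac{\mathcal D(\operatorname{DIS}(\mathcal B(f,r)))}r\Big\}.$$

For every $\mathcal D$, the supremum is at most the star number of $\mathcal F$, which is $2$ for thresholds [HY15]. As in [Hei25], the learner of this section knows $h$ and sees every label.

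**Theorem 4.1.** *(i) Let $T\ge3$, $h\in(0,1]$ and $\theta<\infty$. Under Massart noise with margin $h$ and adaptive injections, Algorithm 4 satisfies*

$$\mathbb E\operatorname{Mis}_T\le1,\qquad\mathbb E\operatorname{Abs}_T\le C\,\frac{\theta\log T}{h^2}\Big(d\log(2\theta)+\log\frac{\log T}h\Big).$$

*(ii) Consider thresholds under the uniform distribution on $[0,1]$, with RCN and no injections. Let $T$ exceed a universal constant, and let $T^{-1/5}\le h\le1/2$. If a learner has $\mathbb E\operatorname{Mis}_T\le1$ for every target, then for some target*

$$\mathbb E\operatorname{Abs}_T\ge c\,\frac{\log T}{h^2}\log\frac{\log T}h.$$

One factor $\log T$ in (1) comes from making the loss of $f^*$ from the version space as unlikely as $1/T$, because such a loss could cost $T$ errors. We run Algorithm 2 as a safeguard. A loss then costs only $O(dh^{-2}\log T)$ errors, so each update needs far less confidence.

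Throughout this section, Algorithm 2 is run with $\alpha=1/T$. On accepted rounds we put $\tilde y_t=\mathbf 1\{p_t\ge1/2\}$.

**Lemma 4.2.** *Let $K=\lceil C_3dh^{-2}\log T\rceil$ for a sufficiently large universal constant $C_3$. With probability at least $1-1/(2T)$, at most $K$ accepted rounds have $\tilde y_t\ne f^*(x_t)$.*

*Proof.* On an accepted round, let $\xi_t=s_t(p_t-f^*(x_t))$. Its absolute value is determined by $\mathcal I_t$, and $\mathbb E[\xi_t\mid\mathcal I_t]\ge h|\xi_t|$. From $e^{-z}\le1-z+z^2$ for $|z|\le1$, we get

$$\mathbb E[e^{-h\xi_t/2}\mid\mathcal I_t]\le e^{-h^2|\xi_t|/4}.$$

Hence $\mathbb E\exp\big(\frac{h^2}4V(f^*)-\frac h2\operatorname{Reg}(f^*)\big)\le1$. Lemma 3.6 with $\lambda=h/4$ gives

$$\mathbb E\exp\big(h^2V(f^*)/8\big)\le e^{C\Psi(h)}\le e^{Cd\log T}.$$

The number of rounds in question is at most $2V(f^*)$. Markov's inequality finishes the proof. ∎

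We need small local nets. The members of $\mathcal B(g,\rho)$ agree outside their disagreement region, which has mass at most $\theta\rho$. A $1/(16\theta^2)$-net under $\mathcal D$ conditioned on this region is thus a $\rho/(16\theta)$-net under $\mathcal D$. If the region is null, one point suffices. By Lemma 3.3(c), the ball has such a net of size at most $e^\kappa$, where $\kappa=C_4d\log(2\theta)$ and $C_4$ is universal.

Set

$$I=\Big\lceil\log_2\Big(2+\frac{Th^2}{\log T}\Big)\Big\rceil,$$

and let $M$ be the least odd integer with $M\ge2h^{-2}(\kappa+\log(2IK))$.

> **Algorithm 3: Disagreement-based learner.** Choose any $g_0\in\mathcal F$. In stage $i=0,\dots,I$, put $\rho=2^{-i}$ and $\mathcal V_i=\mathcal B(g_i,\rho)$. Abstain on $\operatorname{DIS}(\mathcal V_i)$ and predict with $g_i$ elsewhere. Stage $I$ never ends. For $i<I$:
>
> 1. Choose a $\rho/(16\theta)$-net $Q$ of $\mathcal V_i$ with $|Q|\le e^\kappa$. For $a\in Q$, let $U_a=\operatorname{DIS}(\mathcal B(a,\rho/(16\theta)))$.
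> 2. For each pair $a,b\in Q$ at distance greater than $\rho/4$, hold a *duel* on the first $M$ samples of this stage that fall in $X_{ab}=\{a\ne b\}\setminus(U_a\cup U_b)$. The hypothesis that agrees with more of their labels wins. All duels run in parallel.
> 3. End the stage once all duels are complete, immediately if there are none. Let $g_{i+1}$ be an undefeated member of $Q$, or any member if none is undefeated.

**Lemma 4.3.** *With probability at least $1-1/(2K)$, Algorithm 3 makes no wrong prediction. Its expected abstention error is at most $C\theta IM+\theta h^{-2}\log T$.*

*Proof.* *Wrong predictions.* We have $f^*\in\mathcal V_0=\mathcal F$, and no prediction in stage $i$ is wrong if $f^*\in\mathcal V_i$.

Condition on the past at the start of a stage $i<I$ with $f^*\in\mathcal V_i$. Choose $a\in Q$ within distance $\rho/(16\theta)$ of $f^*$. Then $f^*=a$ at *every* point outside $U_a$, whether it is injected or not.

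In a duel involving $a$, score $+1$ for a label that agrees with $a$ and $-1$ otherwise. Each score has conditional mean at least $h$. Let $Y$ be the running total and $n$ the number of scores so far. By Hoeffding's lemma, $\exp(-hY+h^2n/2)$ is a supermartingale. So the probability that the duel is completed and $a$ loses is at most $e^{-Mh^2/2}$. The probability that $a$ loses any duel is at most $e^{\kappa-Mh^2/2}\le1/(2IK)$.

If the stage ends with $a$ undefeated, every undefeated member of $Q$ is within distance $\rho/4$ of $a$. Then $g_{i+1}$ is within $\rho/4+\rho/16\le\rho/2$ of $f^*$, so $f^*\in\mathcal V_{i+1}$. A union bound over the stages proves the first claim.

*Abstention error.* This part does not require $f^*\in\mathcal V_i$. Condition on the past at the start of a stage $i<I$. Each $X_{ab}$ lies in $\operatorname{DIS}(\mathcal V_i)$ and has mass at least $\rho/4-2\rho/16=\rho/8$. The region $\operatorname{DIS}(\mathcal V_i)$ has mass at most $\theta\rho$.

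The adversary decides before each clean draw. We may therefore regard the successive clean samples in $\operatorname{DIS}(\mathcal V_i)$ as an initial part of an infinite i.i.d. sequence from the conditional distribution. Each term lies in a given $X_{ab}$ with probability at least $1/(8\theta)$.

Cut this sequence into blocks of length $\lceil32\theta M\rceil$. By the Chernoff bound, a block has fewer than $M$ points in a given $X_{ab}$ with probability at most $e^{-M}$. There are at most $e^{2\kappa}/2$ duels, and $M\ge2\kappa$. So each block, independently, suffices to complete all duels with probability at least $1/2$. Injections cannot delay completion. The stage thus costs at most $2\lceil32\theta M\rceil$ clean abstentions in expectation.

Stage $I$ costs at most $\theta2^{-I}T\le\theta h^{-2}\log T$. ∎

> **Algorithm 4: The safeguarded learner.** Run Algorithms 2 and 3 side by side on the whole stream. Call a round a *conflict* if it is accepted and Algorithm 3 predicts $1-\tilde y_t$.
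>
> 1. While at most $K$ conflicts have occurred in earlier rounds, predict $\tilde y_t$ if the round is accepted and Algorithm 3 also predicts $\tilde y_t$. Otherwise abstain.
> 2. Afterwards, predict $\tilde y_t$ on accepted rounds and abstain on rejected rounds.

**Proof of Theorem 4.1(i).**

*Misclassification error.* Every prediction equals $\tilde y_t$ on an accepted round. On the event of Lemma 4.2, therefore, $\operatorname{Mis}_T\le K$.

Suppose that, in addition, Algorithm 3 makes no wrong prediction. Then every conflict has $\tilde y_t\ne f^*(x_t)$, so there are at most $K$ conflicts and the second rule is never used. All predictions agree with $f^*$, and $\operatorname{Mis}_T=0$. Hence

$$\mathbb E\operatorname{Mis}_T\le T\cdot\frac1{2T}+K\cdot\frac1{2K}=1.$$

*Abstention error.* Each abstention is a rejection by the filter, an abstention of Algorithm 3, or one of the first $K+1$ conflicts. By Lemmas 3.5 and 4.3,

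$$\mathbb E\operatorname{Abs}_T\le K+2+C\theta IM+\frac{\theta\log T}{h^2}\le\frac{C\theta}{h^2}\Big[d\log T+I\Big(d\log(2\theta)+\log\frac{\log T}h\Big)\Big].\tag{13}$$

The claim follows from $I\le C\log T$. ∎

**Remark 4.4.** For thresholds and $h\ge T^{-1/2}$, the bound (13) is at most $Ch^{-2}I\log T$, which is the order of (1). For smaller $h$, already $T$ is at most a constant times (1). So our guarantee is never worse than (1) by more than a constant factor. For fixed $h$ it is better by a factor of order $\log T/\log\log T$.

**Proof of Theorem 4.1(ii).** Let $f_a=\mathbf 1\{\cdot\le a\}$, and suppose $\mathbb E\operatorname{Abs}_T\le A$ for every target. Let $e_t(a,x)$ and $b_t(a,x)$ be the probabilities of a wrong prediction and of an abstention when the target is $f_a$ and $x_t=x$. Write $\bar e_t$ and $\bar b_t$ for their integrals over $[0,1]^2$. Then $\sum_t\bar b_t\le A$, and $\sum_t\bar e_t\le1/h$ by (2).

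Put $\beta=\frac14\log\frac{\log T}h$ and $\delta_t=\beta/(3h^2t)$. For large $T$ and $\sqrt T\le t\le T$, the assumption on $h$ gives $\delta_t\le1/2$.

Let $a\le1/2$ and $a<x\le a+\delta_t$, so that $f_a(x)=0$ and $f_{a+\delta_t}(x)=1$. By (11), the laws of the past under these two targets have KL divergence at most $\beta$.

If $e_t(a,x)+b_t(a,x)\le1/2$, then under $f_a$ the learner predicts $0$ at $x$ with probability at least $1/2$. The second inequality in Lemma 3.3(d) then gives $e_t(a+\delta_t,x)\ge e^{-2\beta}/4$. In every case, therefore,

$$2b_t(a,x)+2e_t(a,x)+4e^{2\beta}e_t(a+\delta_t,x)\ge1.$$

Integrating over these pairs $(a,x)$ yields $2\bar b_t+6e^{2\beta}\bar e_t\ge\delta_t/2$. Summing over $\sqrt T\le t\le T$ gives, for large $T$,

$$2A+\frac{6\sqrt{\log T}}{h^{3/2}}\ge\frac{\beta\log T}{18h^2}.$$

For large $T$, the second term on the left is at most half of the right side. This proves the claim. ∎

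# 5 Conclusion

## 5.1 Next Steps

* **Small noise and dimension one.** Theorem 3.1(ii) assumes $h\le1/2$ and $d\ge2$. At $h=1$, the dependence on $T$ disappears for fixed $\alpha$ [BEGNY26]. We have not determined the transition as $h\to1$, or the exact trade-off for $d=1$.
* **Access to the marginal.** The filter evaluates expectations under $\mathcal D$ exactly. We do not know how many unlabeled clean samples could replace this knowledge against an adaptive adversary.
* **Computation.** Our results are information-theoretic. Efficient versions of the filter for specific classes remain to be found.

## 5.2 Conclusion

With a known marginal, finite VC dimension suffices for learning under adaptive injections and label noise. Theorem 3.1 gives the optimal trade-off between the two errors, up to universal constants, in the dimension, the horizon, the margin and the abstention rate. The upper bound separates the two difficulties: a filter handles the injections without seeing labels, and a forecaster handles the noise on the samples that remain. Used as a safeguard for a disagreement-based learner, the same algorithm gives the optimal abstention error for thresholds.
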